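# Secure Delegated Linear Algebra with Polylogarithmic Overhead from High-Noise LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client that sends matrix computations to a server would like to keep its data private at little cost to either party. Braverman and Newman obtain such a protocol from LPN with noise rate $k^{\epsilon-1}$ in dimension $k$. Their client spends about $n^{1+\epsilon}$ operations per $n$-dimensional matrix-vector product. A nearly linear client therefore needs nearly the lowest noise rate at which LPN can be hard.

We remove the factor $n^\epsilon$. Assuming LPN over extensions of the working ring, for any one $\epsilon<1$, we obtain amortized client cost $O(n^{1+\gamma})$ for every $\gamma>0$. Under subexponential hardness the cost is $n\lg^{O(1)}n$. The server does $1+o(1)$ times the plaintext work, outputs are exact, and wrong replies are detected. Communication obeys the same bound as client computation.

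**Keywords:** Delegation, Matrix Multiplication, LPN over Large Fields, Polylogarithmic Overhead

## 1 Introduction

Large matrix products are usually computed on hardware that the owner of the data does not control. Homomorphic encryption can protect the operands [BCH+24], but it replaces the server's native arithmetic with arithmetic on ciphertexts. Additive masking avoids this. The server multiplies two masked operands, and the client removes the contribution of the masks. The difficulty is to make that removal much cheaper than the product itself.

Braverman and Newman [BN25] and Vaikuntanathan and Zamir [VZ25] do so with Learning Parity with Noise (LPN). Their masks are sums of a low-rank matrix and a sparse one. Recursion makes the low-rank part cheap, while the sparse part is applied entry by entry. At noise rate $n^{\epsilon-1}$ it has about $n^{1+\epsilon}$ nonzero entries, and this sets the client's cost.

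Efficiency is thus tied to the noise exponent. For $\epsilon$ near $1$, the most conservative choice, the client saves very little. A client below $n^{3/2}$ needs $\epsilon<1/2$, where LPN already implies public-key encryption [Ale03]. Braverman and Newman leave polylogarithmic overhead open for their vector masks, and they doubt that LPN is hard at the parameters their method would need.

### 1.1 Our Contributions

We show that the noise exponent need not appear in the exponent of $n$. The client overhead $n^\epsilon+\nu$ of [BN25, Theorem 1], where $\nu$ is an LPN dimension large enough for security, becomes $\mathrm{poly}(\nu,\lg n)$. The table gives amortized costs per $n\times n$ matrix-vector product, for a fixed $\epsilon<1$ and arbitrary constants $\gamma,\delta>0$.

| | LPN over | Client | Server | Communication |
|---|---|---|---|---|
| [BN25] | the working ring $R$ | $O(n^{1+\epsilon})$ | $(1+O(\delta))n^2$ | $O(n)$ |
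| Here, polynomial hardness | extensions of $R$ | $O(n^{1+\gamma})$ | $(1+o(1))n^2$ | $O(n^{1+\gamma})$ |
| Here, subexponential hardness | extensions of $R$ | $n\lg^{O(1)}n$ | $(1+o(1))n^2$ | $n\lg^{O(1)}n$ |

We cut a matrix into a few horizontal strips and treat each column of a strip as one element of an extension ring. LPN noise over that ring touches a few secret columns of each strip and vanishes on the rest. Its contribution to the product is then a smaller *dense* product, which the client delegates in turn. The client cannot afford the noiseless part of such a mask either. However, that part factors into a public matrix, which the server applies, and a fast secret map.

The improvement has two costs. First, we assume LPN with polynomially many samples over rings that are large compared with the dimension. We do not know how to derive this from LPN over $R$ alone. Second, communication and storage grow by up to the client's overhead factor, whereas [BN25] has communication rate close to one. Our results are asymptotic, and we make no claim of practical speed.

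### 1.2 Related Work

The closest work is [BN25], whose problem and efficiency measure we adopt. The masking template goes back to Beaver [Bea91].

Nearly linear clients are known from very low noise or from other assumptions. Benhamouda et al. [BCH+25] give protocols with short keys and low communication from variants of LPN and of learning subspaces with noise, along with heuristic linear-time trapdoored matrices. Quasilinear trapdoored matrices also follow from a strong ring-LPN assumption [HL26], or from the conjectured pseudorandomness of transvection walks [BJN26]. Maverick [MRW+26] gives private and verifiable delegation from dual LPN, mainly for a public matrix. To our knowledge, no earlier protocol hides both operands with near-linear client cost using only LPN for random codes at a fixed noise exponent, over any family of rings.

Chen, Ishai, Mour and Rosen [CIMR26] obtain secret-key private information retrieval with small *communication* from high-noise LPN. Noise that replaces a whole vector at once appears there and in [DKL09]. Computing on LPN-masked data and then correcting the sparse error is central to Jain, Lin and Sahai [JLS21]. Repairing the noisy positions with a second, less efficient protocol appears in [BBDP22]. Our check of the server is Freivalds' test [Fre79] with a reused secret challenge, as in [TB19].

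## 2 The Delegation Model

Fix a finite commutative ring $R$ with $1\ne0$. Ring operations, index operations, uniform samples from $R$ and biased coin flips have unit cost. The notation $\tilde O$ hides factors polylogarithmic in the matrix dimensions. Except in Corollary 2, an $m\times n$-by-$n\times l$ product costs the server $mnl$ multiply-adds.

**Definition 1 ([BN25]).** A protocol is *$(c_c,c_s)$-efficient* if the costs of the client and server are at most $c_c$ and $c_s$ times their costs when inputs and outputs are sent in the clear.

In our protocols, every reply is meant to be the product of two matrices that the client has sent. This permits a simple definition of security.

**Definition 2.** An adversary chooses the client's inputs adaptively, plays the server, and sees the client's outputs and whether it aborts. In the *real* experiment the client follows the protocol. In the *ideal* experiment:

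- the client's messages are independent uniform matrices, whose shapes depend only on public parameters;
- the client aborts permanently in the first round that contains a wrong reply;
- in every earlier round, it outputs the correct answer.

The adversary's *advantage* is its advantage in distinguishing the two experiments.

Negligible advantage gives computational zero-knowledge against a dishonest server. It also implies that even a single wrong reply is detected with overwhelming probability.

## 3 The Problem and the Main Theorem

**Definition 3 (Matrix-Matrices [BN25]).** The client holds $A\in R^{m\times n}$ and receives matrices $B_1,B_2,\ldots\in R^{n\times l}$, one per round. It must output $AB_i$ in round $i$.

The case $l=1$ is Matrix-Vectors, and the case of a single round is Matrix-Matrix. Below, $\mathrm{LPN}(b,k,N,\mu)$ denotes LPN over the degree-$b$ extension of $R$, with dimension $k$, $N$ samples and noise rate $\mu$. Section 5 gives the definition.

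**Theorem 1.** *Fix $\epsilon\in(0,1)$. Let $\delta\in(0,1)$, and let*
$$\nu\ge10^{1/(1-\epsilon)},\qquad K\ge(\nu^3/\delta)^{1/(1-\epsilon)}$$
*be integers. For all $m,n\ge K^3$, Protocol 3 solves Matrix-Matrices over $R$ with the following guarantees.*

- *With an honest server, every output is correct.*
- *An adversary of size $s$ has advantage at most $\mathrm{poly}(s,m,n)\cdot(\eta+e^{-\nu/3})$. Here $\eta$ is the best advantage of a circuit of size $\mathrm{poly}(s,m,n)$ against $\mathrm{LPN}(b,k,n,k^{\epsilon-1})$, over $b\le m$ and $k\in\{\nu,K\}$.*
- *Initialization costs the client $\tilde O(Kmn)$ and the server $O(\delta mn\min(m,n))$.*
- *The amortized cost of a round is $\tilde O(K(m+n)l)$ for the client and $(1+O(\delta))\,mnl$ for the server.*
- *Each round uses one message in each direction, and initialization needs no round of its own.*
- *Total communication is $\tilde O(K)$ times the size of the inputs and outputs.*

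"Amortized" means that any number of rounds costs at most the initialization bound plus the sum of the per-round bounds. If $\min(m,n)<K^3$, local computation already has overhead $O(K^3)$.

We single out two consequences.

**Corollary 1.** *Let $m$ and $n$ be polynomially related, and consider Matrix-Vectors with at least $\min(m,n)$ vectors. Suppose Assumption 1 (Section 5) holds for some $\epsilon<1$.*

1. *For every $\gamma>0$ there is an $(O(n^\gamma),\,1+o(1))$-efficient protocol.*
2. *If the assumption holds in its subexponential form, there is a $(\lg^{O(1)}n,\,1+o(1))$-efficient protocol.*

*In both cases, polynomial-size adversaries have negligible advantage.*

**Corollary 2.** *In Theorem 1, let $m=n=l$. Suppose the server multiplies square matrices with exponent $\omega\in(2+\epsilon,3]$, and take $K\ge(\nu^3/\delta)^{1/(\omega-2-\epsilon)}$. Then Matrix-Matrix takes one round, costs the client $\tilde O(Kn^2)$, and costs the server $O(\delta^{\omega-2}n^\omega)$ beyond a single $n\times n$ product.*

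The corresponding result in [BN25] has the same server bound, two rounds, and client cost $O(n^2(n^\epsilon+\nu))$. It also needs $\epsilon<\omega-2$ to beat local computation.

## 4 A Primitive for Delegating Noise

For each $b\ge1$, fix a public monic polynomial $f_b\in R[x]$ of degree $b$, and let $R_b=R[x]/(f_b)$. When $R$ is a field we take $f_b$ irreducible, so that $R_b$ is a finite field. When $R=\mathbb Z/p^e\mathbb Z$ we take $f_b$ irreducible modulo $p$. Over any commutative ring, multiplication modulo a monic polynomial of degree $b$ takes $O(b\lg b\lg\lg b)$ ring operations ([CK91] and [GG13, §9.1]).

Let $\mathcal D_\mu$ be the distribution that is uniform on $R_b$ with probability $\mu$ and is zero otherwise.

**Definition 4 (Strip-Sparse Mask).** Let $g$ divide $m$, and let $\mu\le1/10$. Put $b=m/g$ and $w=\lceil2\mu n\rceil$. An *$m\times n$ mask with parameters $(g,k,\mu)$* is sampled as follows.

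1. Draw $L\in R_b^{k\times n}$ and $H\in R_b^{g\times k}$ uniformly, and draw $S\leftarrow\mathcal D_\mu^{g\times n}$.
2. In each row of $S$, erase all nonzero entries after the first $w$.
3. For each $i\in[g]$, fix a set $I_i\subseteq[n]$ of size exactly $w$ containing the support of row $i$.

The mask is $HL+S$, and its public part is $L$.

We view these objects over $R$. Writing each entry as a column of $b$ coefficients turns $L$ into a $kb\times n$ matrix, and turns $S$ and the mask into $m\times n$ matrices. Left multiplication by $H$ is an $R$-linear map $R^{kb}\to R^m$. We write $H$ for its matrix too, so the mask still equals $HL+S$.

Call each of the $g$ consecutive groups of $b$ rows a *strip*. We use two properties:

- Applying $H$ to a vector takes $gk$ multiplications in $R_b$, and so costs $\tilde O(km)$.
- Strip $i$ of $S$ is zero outside the columns $I_i$.

This mask is not a trapdoored matrix, because the client has no fast way to apply $L$ or $S$. It will use the server for both.

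## 5 An LPN Hardness Assumption and Parameter Scaling

The problem $\mathrm{LPN}(b,k,N,\mu)$ is to distinguish $(L,hL+e)$ from $(L,u)$. Here $L\in R_b^{k\times N}$, $h\in R_b^{1\times k}$ and $u\in R_b^{1\times N}$ are uniform, and $e\leftarrow\mathcal D_\mu^{1\times N}$.

**Assumption 1 (LPN over extensions of $R$, with exponent $\epsilon$).** For every polynomial $p$, the best advantage of circuits of size $p(k)$ against $\mathrm{LPN}(b,k,N,k^{\epsilon-1})$, over all $b,N\le p(k)$, is negligible in $k$.

The *subexponential form* asks for some $\alpha\in(0,1)$ such that, for all large $k$ and all $b,N\le2^{k^\alpha}$, circuits of size $2^{k^\alpha}$ have advantage at most $2^{-k^\alpha}$.

When $R$ is a field, this is LPN over large finite fields [IPS09, BCGI18], with a uniform generator matrix and independent noise. Arbitrary inverse-polynomial noise and polynomially many samples is the regime used over prime fields in [JLS21]. Unlike that application, ours uses field elements whose bit-length exceeds the dimension. We know of no attack that benefits from this: guessing $k$ noiseless samples takes $\exp(\Theta(k^\epsilon))$ trials for every $b$. For $\epsilon>1/2$, the polynomial form is not known to imply public-key encryption.

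*Proof of Corollary 1.* Apply Theorem 1 with $\delta=1/\nu$ and $K=\lceil\nu^{4/(1-\epsilon)}\rceil$.

For part 1, take $\nu=\lceil n^\beta\rceil$, with $\beta>0$ small enough that $K\le n^{\gamma/2}$ and $K^3\le\min(m,n)$ for large $n$. Then $m$, $n$ and $s$ are polynomial in $\nu$, so $\eta$ is negligible.

For part 2, take $\nu=\lceil(\lg n)^{2/\alpha}\rceil$. Then $K$ is polylogarithmic, and $2^{\nu^\alpha}\ge n^{\lg n}$ eventually exceeds every polynomial in $n$. Hence $\eta\le n^{-\lg n}$. Since $\nu\ge\lg^2n$, the term $e^{-\nu/3}$ is also negligible. ∎

## 6 A Simple Protocol with a Nearly Linear Client

An instance has *shape* $(m,n,q)$ if it consists of a matrix $A\in R^{m\times n}$ and at most $q$ vectors that arrive online. Protocol 1 reduces one instance to $g^2$ instances with a smaller middle dimension. We call one run of it a *node*, and the new instances its *children*.

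For a matrix $Y$, let $Y_t$ be column $t$, and let $Y[i,I]$ be strip $i$ restricted to the columns $I$. For a vector $v$, let $v[I]$ be its restriction to $I$. As in [BN25], angled brackets mark a value that the client already holds.

> **Protocol 1: One Node.**
>
> **Inputs:** an instance of shape $(m,n,q)$ with matrix $A$, and parameters $(g,k,\mu)$ with $g\mid m$ and $g\mid q$.
>
> **Initialization:**
>
> 1. Sample an $m\times n$ mask $A'=HL+S$, with sets $I_1,\dots,I_g$.
> 2. Independently sample a $q\times n$ mask, with sets $J_1,\dots,J_g$. Write its transpose as $B'=MG+T$, where $M,G,T$ are the transposes of its own $L,H,S$.
> 3. Send $U=\begin{pmatrix}A+A'\\ L\end{pmatrix}$ and $M$. Request $UM$.
> 4. With $D=\begin{pmatrix}\mathrm{Id}&-H\end{pmatrix}$, compute $Z=D\langle UM\rangle G$.
> 5. For each $(i,j)\in[g]^2$, initialize a child of shape $(m/g,\,2w,\,q/g)$ with matrix
> $$A^{ij}=\begin{pmatrix}S[i,I_i]&(A+S)[i,J_j]\end{pmatrix}.$$
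>
> **Multiplication by the $t$-th vector $v$:** let $j=\lceil tg/q\rceil$.
>
> 1. Send $v_{\mathbf{enc}}=v+B'_t$. Request $Uv_{\mathbf{enc}}$.
> 2. For each $i\in[g]$, give child $(i,j)$ the vector $\begin{pmatrix}v[I_i]\\ T_t[J_j]\end{pmatrix}$. Stack the $g$ answers into $y\in R^m$.
> 3. Return $D\langle Uv_{\mathbf{enc}}\rangle-Z_t-y$.

Every reply to a node consists of products $Uz$ for known vectors $z$. The node checks each one before any output of the round is released.

> **Protocol 2: Checking Replies.**
>
> 1. At initialization, sample a secret uniform matrix $X$ over $R$ with $\nu$ rows, and compute $XU$.
> 2. Accept a claimed value $u$ of $Uz$ if $Xu=\langle XU\rangle z$. Otherwise abort the entire execution permanently.

The *simple protocol* has parameters $\nu\ge10$ and $\mu\in[1/\nu,1/10]$. If $n\le\nu^2$, the client solves the instance locally and sends nothing; we call this a *leaf*. Otherwise it runs Protocol 1 with parameters $(1,\nu,\mu)$ and applies the simple protocol to the single child.

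### 6.1 Correctness and Performance

**Lemma 1.** *If the server's replies and the children's answers are correct, Protocol 1 returns $Av$.*

*Proof.* We have $DU=A+A'-HL=A+S$, and hence $Z=(A+S)MG$. Since $v_{\mathbf{enc}}=v+MG_t+T_t$,
$$DUv_{\mathbf{enc}}-Z_t=(A+S)(v+T_t)=Av+Sv+(A+S)T_t.$$
Strip $i$ of $S$ vanishes outside $I_i$. The vector $T_t$ is the transpose of a row in strip $j$ of the second mask's noise, so it vanishes outside $J_j$. Strip $i$ of $Sv+(A+S)T_t$ is therefore
$$S[i,I_i]\,v[I_i]+(A+S)[i,J_j]\,T_t[J_j].$$
This is the answer of child $(i,j)$, so subtracting $y$ leaves $Av$. Each value of $j$ occurs for $q/g$ values of $t$, so no child receives too many vectors. ∎

Every node of the simple protocol has $\mu n\ge\nu$. Whenever $\mu n\ge\nu\ge10$ and $\mu\le1/10$, the middle dimension of a child satisfies
$$2w\le4\mu n+2\le5\mu n\le n/2.\tag{1}$$
The recursion therefore has at most $\lg n$ nodes. Appendix A.2 sums their costs and proves the following.

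**Proposition 1.** *On shape $(m,n,q)$, the simple protocol costs the client $\tilde O(\nu^2n(m+q)+\nu^3mq)$ in total, and costs the server at most $2(\nu+1)^2mnq$.*

Thus even the constant noise rate $1/10$ gives a nearly linear client. Security follows from Theorem 2 below. The remaining defect is the factor of order $\nu^2$ in the server's cost.

## 7 An Improved Protocol with Small Server Overhead

### 7.1 Protocol Structure

The server's extra work at a node comes from $L$ and $M$, which are $k/g$ times the size of the operands. Taking $g$ much larger than $k$ makes this work small. It also multiplies the total input size of the children by about $g\mu$, which exceeds one, so doing it at every level would compound the client's cost.

We therefore use many strips only at the root. The root also uses a larger LPN dimension, and hence a lower noise rate. This shrinks the middle dimension enough to pay for running the simple protocol on all the children.

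> **Protocol 3: Improved Protocol for Matrix-Matrices.**
>
> **Inputs:** $A\in R^{m\times n}$ and the parameters of Theorem 1. Let $g=\lceil K/\delta\rceil$. Let $q$ be $\min(m,n)$ rounded up to a multiple of $g$, and pad $A$ with zero rows until $g\mid m$.
>
> Treat the columns of $B_1,B_2,\dots$ as one stream, divided into *epochs* of $q$ columns. For each epoch, with fresh randomness:
>
> 1. Run Protocol 1 on $A$ with parameters $(g,K,K^{\epsilon-1})$.
> 2. Solve each of its $g^2$ children by the simple protocol with parameters $\nu$ and $\mu=\nu^{\epsilon-1}$.

These parameters are admissible. The hypotheses give $\nu\ge10$, $\nu^{\epsilon-1}\in[1/\nu,1/10]$ and $K^{\epsilon-1}\le\delta/\nu^3\le1/10$. At the root, $\mu n\ge n/K\ge\nu$.

The inputs of a child depend on its parent's inputs and coins, and never on a reply. The client can therefore send all messages for a round together, including those for any initialization that is due. It computes $Z$ and the outputs once the replies arrive. This proves the claim about rounds in Theorem 1.

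### 7.2 Security and Correctness Guarantees

Correctness with an honest server follows from Lemma 1, by induction from the leaves.

For security, the difficulty is that a child's inputs contain its parent's LPN noise. We handle this by removing the children from the adversary's view first.

**Theorem 2.** *Consider an execution made of leaves and of nodes with $\mu n\ge\nu$, whose masks have at most $r$ strips in total. An adversary of size $s$ has advantage at most*
$$2^{-\nu}+r(\eta+e^{-\nu/3}).$$
*Here $\eta$ bounds the advantage against the LPN problem of each mask, for circuits of size polynomial in $s$ and in the cost of the execution.*

*Proof.* The shapes and schedule of all messages are public, because every set $I_i$ and $J_j$ has size exactly $w$. We move from the real experiment to the ideal one in three steps.

*Step 1: exact checks.* Replace Protocol 2 by an exact comparison with the requested product. The two experiments agree until the first round with a wrong reply. Before that round, every check passes whatever the matrices $X$ are, so the adversary's view is independent of them.

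Let $\Delta\ne0$ be the error in the first wrong column. The map $x\mapsto x\Delta$ on row vectors is a nonzero homomorphism of additive groups, so its kernel contains at most half of all rows. Hence $X\Delta=0$ with probability at most $2^{-\nu}$. Outside this event, both experiments abort in that round.

*Step 2: direct outputs.* Let the client output $AB_i$ directly in every round in which it does not abort. By Lemma 1, this changes nothing. The values $D$, $Z$ and $y$ are now unused, and the leaves have no effect on the experiment.

*Step 3: uniform messages.* Order the nodes so that each comes after all its descendants. In this order, replace each node by an *idealized* node, which ignores its inputs and sends fresh uniform messages.

Consider the node about to be replaced. All its descendants are idealized nodes or leaves, so the inputs it passes down are unused. Its secrets $H,S,G,T,(I_i),(J_j)$ therefore affect the experiment only through the two independent pairs $(L,A')$ and $(M,B')$. A reduction that is given these pairs can run the whole experiment. It samples the coins of all other nodes itself, and computes this node's inputs from the ancestors' coins and the adversary's choices.

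By Lemma 2 below, applied to each pair, replacing $A'$ and $B'$ by independent uniform matrices changes the acceptance probability by at most $2g(\eta+e^{-\nu/3})$. After this replacement, $U$ and $M$ are uniform and independent of the earlier view. Column $B'_t$ is first used after the $t$-th vector has been fixed, and it is never used again. So each $v_{\mathbf{enc}}$ is also uniform and independent of the earlier view, even under adaptive inputs. The node is now idealized.

Once all nodes are idealized, we are in the ideal experiment. Summing the losses proves the bound. ∎

**Lemma 2.** *Take an $m\times n$ mask with parameters $(g,k,\mu)$, and let $W\in R^{m\times n}$ be uniform and independent of it. Suppose circuits of size $s+\mathrm{poly}(m,n,k)$ have advantage at most $\eta$ against $\mathrm{LPN}(m/g,k,n,\mu)$. Then circuits of size $s$ distinguish $(L,HL+S)$ from $(L,W)$ with advantage at most $g(\eta+e^{-\mu n/3})$.*

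*Proof.* Work over $R_b$, where $b=m/g$. By the Chernoff bound, a row of $S$ initially has more than $w\ge2\mu n$ nonzero entries with probability at most $e^{-\mu n/3}$. Omitting the erasure step thus changes the distribution by at most $ge^{-\mu n/3}$.

Without that step, the $g$ rows of $HL+S$ are independent LPN vectors given $L$. Replace them by uniform rows one at a time. For step $i$, a reduction with challenge $(L,u)$ puts $u$ in row $i$, draws the earlier rows uniformly, and generates the later rows from $L$ with its own secrets and noise. Each step costs at most $\eta$. Finally, a uniform $g\times n$ matrix over $R_b$ is a uniform $m\times n$ matrix over $R$. ∎

In Protocol 3, an adversary of size $s$ starts at most $s+1$ epochs, and each epoch has at most $2g+2g^2\lg n$ strips. Every mask uses extension degree $m/g$ or $q/g$, dimension $\nu$ or $K$, and at most $n$ samples. A reduction can discard extra samples, so Theorem 2 gives the security bound of Theorem 1.

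### 7.3 Performance

Appendix A proves the remaining claims of Theorem 1, as well as Corollary 2.

## 8 Conclusion and Further Questions

Over a large extension ring, the error caused by LPN noise is a smaller instance of the original problem. Delegating that instance makes the client's overhead a polynomial in the LPN dimension and $\lg n$, at any inverse-polynomial noise rate.

Three questions remain. Does LPN over $R$ alone suffice? Can the same client cost be combined with communication rate $1+o(1)$? Does high-noise LPN give nearly linear trapdoored matrices, which would need no help from a server?

## A Performance Analysis

### A.1 One Node

Consider a node of shape $(m,n,q)$ with parameters $(g,k,\mu)$, and put $\rho=1+k/g$. Then $U$ has $\rho m$ rows and $M$ has $(\rho-1)q$ columns. Over its lifetime the node requests at most $\rho q$ products $Uz$, so the server spends at most $\rho^2mnq$.

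We charge the writing of a child's inputs to that child. The client's remaining costs are as follows.

| Task | Cost |
|---|---|
| Sampling and forming both masks ($n$ applications each of $H$ and $G^\top$) | $\tilde O(kmn+knq)$ |
| Applying $D$ to $\rho q$ replies | $\tilde O(k\rho mq)$ |
| Applying $G^\top$ to the $m$ rows of $D\langle UM\rangle$ | $\tilde O(kmq)$ |
| Computing $XU$ | $O(\nu\rho mn)$ |
| Checking $\rho q$ replies | $O(\nu\rho q(\rho m+n))$ |

All other additions and copies are dominated by these. The client's total is
$$\tilde O\big((k+\nu\rho)(mn+nq+\rho mq)\big).\tag{2}$$

### A.2 The Simple Protocol

Here $k=\nu$ and $\rho=\nu+1$. Let $n=n_0,n_1,\dots$ be the successive middle dimensions. By (1), they sum to at most $2n$, and there are at most $\lg n$ nodes.

By (2), node $i$ costs the client $\tilde O(\nu^2n_i(m+q)+\nu^3mq)$. The leaf costs $O(\nu^2mq)$. Node $i$ costs the server at most $(\nu+1)^2mn_iq$. Summing proves Proposition 1. ∎

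### A.3 The Improved Protocol

The hypothesis on $K$ gives
$$K^{\epsilon-1}\le\delta/\nu^3,\qquad\nu^3/\delta\le K,\qquad g\le2K/\delta.$$
In particular, $g/\delta\le2K/\delta^2\le K^3\le\min(m,n)$. Rounding therefore changes $m$ and $q$ by factors of at most $1+\delta$, which the stated bounds absorb. After rounding, $q\le m$ and $q\le2n$.

**The root.** Here $\rho\le1+\delta$. By (2), the client spends $\tilde O(Kmn)$ per epoch. The server spends $mn$ per vector on the product with $A+A'$, and $O(\delta mnq)$ per epoch on everything else.

**The children.** By (1), the $g^2$ children have shape $(m/g,n_1,q/g)$ with
$$n_1\le5K^{\epsilon-1}n\le5\delta n/\nu^3.$$
By Proposition 1, they cost the client
$$\tilde O\big(\nu^2gn_1(m+q)+\nu^3mq\big)=\tilde O(Kmn)$$
in total, since $\nu^2gn_1\le10Kn/\nu\le Kn$ and $\nu^3\le K$. They cost the server at most $2(\nu+1)^2mn_1q=O(\delta mnq)$.

**The stream.** A stream of $t$ columns uses at most $1+t/q$ epochs, and $mn/q=O(m+n)$. The total costs are therefore
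$$\tilde O\big(Kmn+K(m+n)t\big)\qquad\text{and}\qquad(1+O(\delta))\,mnt+O(\delta mnq)$$
for the client and server respectively. Every transmitted element is written or read by the client, so the first bound also covers communication. This completes the proof of Theorem 1. ∎

### A.4 Matrix Multiplication

Let $m=n=l$, so that one epoch suffices. The client bound is that of Theorem 1. The server answers all requests of each node with one matrix product.

At the root, this product has dimensions $(1+O(\delta))n\times n\times(1+O(\delta))n$. It splits into one $n\times n$ product and $O(\delta^{-2})$ square products of side $\lceil\delta n\rceil$. The latter cost $O(\delta^{\omega-2}n^\omega)$.

Let $b=\lceil n/g\rceil\le2n/g$, and let $n_i$ be the middle dimension at depth $i\ge1$. At that depth there are $g^2(\nu+1)^2$ products of dimensions $b\times n_i\times b$. Cut into square blocks, each costs $O(n_ib^{\omega-1})$ if $n_i\ge b$, and $O(b^2n_i^{\omega-2})$ otherwise.

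The $n_i$ at least halve at each level, $\omega>2$, and $n_1\ge4n/K\ge b$. These costs therefore sum over $i$ to $O(n_1b^{\omega-1})$. The total below the root is
$$O\big(\nu^2g^2n_1b^{\omega-1}\big)=O\big(\nu^2K^{\epsilon-1}g^{3-\omega}n^\omega\big)=O\big(\nu^2K^{\epsilon+2-\omega}\delta^{\omega-3}n^\omega\big).$$
Since $K^{\omega-2-\epsilon}\ge\nu^3/\delta$, this is $O(\delta^{\omega-2}n^\omega)$, which proves Corollary 2. ∎
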